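# Matching Pursuit without Backward Steps: A Greedy Characterization of Symmetric Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching Pursuit (MP) over a convex cone can stall unless it may take weight back from atoms it has already selected. On the orthant and on the positive semidefinite cone, however, it solves every least-squares problem without such backward steps. We ask which other cones have this property, and give a complete answer when the atoms are the unit extreme rays and have non-negative inner products. Backward steps are never needed if and only if the cone is an orthogonal sum of *symmetric cones* and *strictly convex self-dual cones*. In that case the $t$-th iterate is a best $t$-sparse approximation for every $t$, so the result is a converse to the Eckart–Young theorem. On every other such cone, the first step is already irreparable for an open set of targets. We assume no self-duality, smoothness or group of symmetries. As a consequence, we obtain a characterization of Euclidean Jordan algebras by a spectral theorem, without the symmetry or purity hypotheses of earlier results.

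## 1 Introduction

Greedy algorithms build a solution one atom at a time. When the weights must be non-negative, an early mistake can be permanent. Locatello, Tschannen, Rätsch and Jaggi [13] observed that non-negative variants of MP can stall for this reason. They restored convergence by adding one search direction, which points from the current iterate back to the origin.

On some important cones this direction is superfluous. With rank-one positive semidefinite (PSD) atoms and a least-squares objective, MP extracts the positive eigenvalues of the target one by one. It then stops at the exact projection onto the PSD cone. This suggests a question: *for which cones is the backward step never needed?*

Our contributions are:

- We reduce the question to a condition on a single step, and settle it for finite sets of extreme atoms.
- We classify all compact sets of extreme atoms with non-negative inner products that need no backward step. The building blocks are rays, strictly convex self-dual cones, the real, complex and quaternionic PSD cones, and one exceptional cone of dimension 27.
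- We show that, for these atoms, convergence on every target forces optimality at every sparsity level. For entrywise non-negative atoms, this happens only when their supports are disjoint.
- We deduce that a spectral theorem with symmetric transition probabilities forces a Jordan algebra structure. Earlier characterizations assume a large symmetry group [4, 5], or that projections onto faces preserve extreme rays [1].

Section 2 recalls the algorithm, Section 3 gives the one-step condition, and Section 4 states the classification. Related work and examples follow in Sections 5 and 6. All proofs are in the appendix.

**Notation.** Throughout, $\mathcal A$ is a non-empty compact set of unit vectors in a finite-dimensional Euclidean space $V$, and $K=\operatorname{cone}(\mathcal A)$ is closed. We call $\mathcal A$

- *irredundant* if every atom spans an extreme ray of $K$;
- *acute* if $\langle a,b\rangle\ge0$ for all atoms $a,b$, in which case $K$ is automatically closed.

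The dual cone $K^*$ is taken inside $\operatorname{lin}(K)$, and $K$ is *self-dual* if $K=K^*$. A cone is *symmetric* if it is self-dual and its linear automorphisms act transitively on its relative interior. It is *strictly convex* if every ray of its relative boundary is extreme. An *orthogonal sum* is a sum of cones with mutually orthogonal spans.

## 2 Review of Non-Negative Matching Pursuit

Given a target $y\in V$, consider

$$\min_{x\in K} f(x),\qquad f(x)=\tfrac12\|y-x\|^2. \tag{1}$$

The solution is the metric projection $\Pi_K(y)$. Put $h(r)=\max_{a\in\mathcal A}\langle r,a\rangle$, and call a maximizing atom *greedy for $r$*. These are the possible outputs of the linear minimization oracle at the gradient $-r$.

**Algorithm 1** (Forward MP)

1. **init** $x_0=0$
2. **for** $t=0,1,\dots$
3. &emsp;Find an atom $z_t$ that is greedy for $y-x_t$
4. &emsp;$\gamma_t:=\max\{0,\langle y-x_t,z_t\rangle\}$
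5. &emsp;Update $x_{t+1}:=x_t+\gamma_tz_t$

The Non-Negative MP (NNMP) of [13, Algorithm 2] uses the same step size on (1). It differs by also considering the direction $-x_t/\|x_t\|_{\mathcal A}$, where $\|\cdot\|_{\mathcal A}$ is the atomic norm.

We call $\mathcal A$ **exact** if Algorithm 1 converges to $\Pi_K(y)$ for every $y$ and every way of breaking ties.

## 3 Exact Atom Sets

After its first step, Algorithm 1 remains in $x_1+K$. The optimum must therefore lie in this set. This is the only obstruction.

**Lemma 1.** *The set $\mathcal A$ is exact if and only if*

$$x-h(x)z\in K\quad\text{for every }x\in K\setminus\{0\}\text{ and every atom }z\text{ greedy for }x. \tag{D}$$

*It suffices to check (D) for one greedy atom of each $x$. If (D) fails, there is a non-empty open set of targets on which no run of Algorithm 1 converges to the optimum.*

For finite sets, this deflation condition is easy to analyze.

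**Theorem 2.** *A finite irredundant set $\mathcal A$ is exact if and only if $\langle a,b\rangle\le0$ for all distinct atoms $a,b$.*

**Discussion.** In a finite irredundant set, a single positively correlated pair makes backward steps necessary. The rank-one PSD matrices contain arbitrarily close pairs and are nevertheless exact. The substance of the question thus lies in infinite atom sets.

## 4 Classification

**Theorem 3.** *Let $\mathcal A$ be irredundant and acute. The following are equivalent.*

*(a) $\mathcal A$ is exact.*

*(b) For every target, every run of Algorithm 1 and every $t$, the iterate $x_t$ minimizes $f$ over all non-negative combinations of at most $t$ atoms.*

*(c) $K$ is an orthogonal sum of symmetric cones and strictly convex self-dual cones.*

By the classification of symmetric cones [8], the irreducible summands in (c) are the following.

| cone | dimension | steps to reach the optimum, at most |
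|---|---|---|
| ray | $1$ | $1$ |
| strictly convex self-dual | any $d\ge3$ | $2$ |
| $n\times n$ PSD over $\mathbb R,\mathbb C,\mathbb H$, $n\ge3$ | $n(n+1)/2,\ n^2,\ n(2n-1)$ | $n$ |
| $3\times3$ PSD over the octonions | $27$ | $3$ |

**Discussion.** The second row contains the Lorentz cones and many non-circular cones (Section 6). This flexibility disappears as soon as an irreducible cone has three orthogonal atoms.

The implication from (a) to (c) has four stages.

1. Magnifying (D) near an atom shows that $K$ and all its faces are self-dual.
2. A degree argument shows that $\mathcal A$ is a $C^1$ manifold and determines its dimension.
3. An intersection argument shows that projections onto faces send atoms to multiples of atoms.
4. If $\mathcal A$ is connected and has three orthogonal atoms, a functional equation makes the rank-two faces circular. This produces a transitive group of automorphisms.

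**Relation to NNMP.** On the cones in (c), the selected atoms are orthogonal and $\langle\nabla f(x_t),x_t\rangle=0$. The additional direction of [13] is then never a descent direction. For every other irredundant acute set, it is indispensable on an open set of targets. For non-negative data, the exceptions are as few as possible.

**Corollary 4.** *An irredundant set $\mathcal A\subset\mathbb R^n_{\ge0}$ is exact if and only if its atoms have pairwise disjoint supports.*

**Relation to spectral theorems.** Theorem 3 also has a consequence that mentions no algorithm. Here compactness and closedness need not be assumed.

**Corollary 5.** *Let $\mathcal A\subset V$ be an acute set of unit vectors, and let $u\in V$ satisfy $\langle u,a\rangle=1$ for all $a\in\mathcal A$. Suppose every $y\in V$ can be written as $\sum_i\lambda_iz_i$, with real $\lambda_i$ and orthonormal atoms $z_i$ whose sum is $u$. Then $\operatorname{cone}(\mathcal A)$ is symmetric, and hence is the cone of squares of a Euclidean Jordan algebra.*

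## 5 Related Work

Convergent greedy methods on cones rescale the iterate or correct its weights [6, 13]. Shen and Mousavi [17] give conditions under which a fully corrective method recovers sparse vectors. These works do not classify the cones on which corrections can be omitted.

The cones in Theorem 2 are the polars of the isotone projection cones of Isac and Németh [10]. The sufficiency part is the familiar monotonicity of coordinate descent when the Gram matrix has non-positive off-diagonal entries. For PSD matrices, property (b) is a form of the Eckart–Young theorem [7], and its extension to symmetric cones follows from known eigenvalue inequalities [2]. Greedy deflation is known to fail for tensors [18]. Our main contribution is the necessity of (c).

**Characterizations of symmetric cones.** The Koecher–Vinberg theorem [8] assumes self-duality and homogeneity. Alfsen and Shultz [1, Chapter 9] avoid homogeneity, but assume that projections onto faces preserve extreme rays. Barnum, Müller and Ududec [5] assume spectrality, transitivity on frames, and the absence of third-order interference. Barnum and Hilgert [4] remove the last assumption and keep transitivity. Niestegge [14] studies self-dual cones with symmetric transition probabilities $\langle a,b\rangle$ as possible extensions of the Jordan setting. Corollary 5 rules out such extensions under its hypotheses. To our knowledge, neither it nor Theorem 3 has appeared before.

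**Borrowed techniques.** Cones with self-dual faces are the perfect cones of Barker [3]. The use of height functions is inspired by the theory of tight and isoparametric submanifolds [12, 19], where a manifold is given from the outset. The differencing argument in Lemma 11 is the one used for the Darmois–Skitovich theorem [11]. The operators $L_z$ in Appendix E and their symmetry identity come from [1].

## 6 Illustrative Examples

**Two atoms.** Let $\mathcal A=\{a,b\}$ with $\langle a,b\rangle=s\in(0,1)$, and let $y=a+b$. If Algorithm 1 selects $a$ first, it stalls after two steps with residual $s^2b-sa$. The objective is then $s^2(1-s^2)/2$, although the optimum is zero.

**Matrices and tensors.** The atoms $vv^\top$ with $v\in\mathbb R^n_{\ge0}$ and $\|v\|=1$ are not exact for $n\ge2$, by Corollary 4. The atoms $v^{\otimes2p}$, with $v$ on the unit sphere and $n\ge2$, are exact only for $p=1$. Indeed, for $p\ge2$ the form $v_1^2v_2^2\|v\|^{2p-4}+\sum_{i\ge3}v_i^{2p}$ exposes a proper two-dimensional face. The atom set is connected, and no cone in the table has such a face.

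**A non-symmetric exact cone.** The cone over a spherical convex body of constant width $\pi/2$ is self-dual [9]. Take a spherical Reuleaux triangle of width $w<\pi/2$ and enlarge it by the distance $(\pi/2-w)/2$. The resulting cone is self-dual and strictly convex, but not circular.

**The role of the hypotheses.** Without irredundancy there is no restriction on $K$: if all its unit vectors are atoms, one step computes the projection. Without acuteness, Theorem 2 gives exact sets whose cones are not self-dual.

## 7 Conclusion

For extreme, non-negatively correlated atoms, we determined exactly when non-negative MP solves least-squares problems without backward steps. Apart from summands solved in two steps, this happens only on symmetric cones. We have not classified infinite atom sets containing obtuse pairs, nor treated damped step sizes.

# Appendix

Components of the target orthogonal to $\mathcal A$ play no role. We therefore assume $V=\operatorname{lin}(\mathcal A)$ and put $d=\dim V$. Write $\mathcal A^+=\mathbb R_{\ge0}\mathcal A$. When $h(x)>0$, the points of $\mathcal A^+$ nearest to $x$ are the points $h(x)z$ with $z$ greedy for $x$.

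We use Moreau's theorem: every $y$ is uniquely $x-n$ with $x\in K$, $n\in K^*$ and $x\perp n$, and then $x=\Pi_K(y)$.

## A Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** If $z$ is greedy for $x$ and $\varepsilon>0$, then $z$ is the only greedy atom for $x+\varepsilon z$, and the residual is unchanged. Thus it suffices to check one greedy atom for each point.

Suppose (D) fails at $(x,z)$. By the same observation, we may assume $z$ is the only greedy atom. For $y$ near $x$, the first iterate is near $h(x)z$ and $\Pi_K(y)$ is near $x$. Hence $\Pi_K(y)\notin x_1+K$. All later iterates lie in this closed set, so they cannot converge to $\Pi_K(y)$.

Now assume (D), and let $y=x-n$ be the Moreau decomposition. If $x=0$, the algorithm stays at the optimum. Otherwise, an atom $z$ greedy for $x$ satisfies

$$0\le\langle n,x-h(x)z\rangle=-h(x)\langle n,z\rangle\le0.$$

So $x$ and $y$ have the same greedy atoms, $h(y)=h(x)$, and $(x-h(x)z)-n$ is again a Moreau decomposition. By induction, a run on $y$ is a run on $x$, and $x-x_t\in K$ for all $t$.

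Each step lowers $\|x-x_t\|^2$ by $\gamma_t^2$, so $\gamma_t\to0$. Since $h$ is positive on $K\setminus\{0\}$, compactness gives $\gamma_t=h(x-x_t)\ge c\|x-x_t\|$ for some $c>0$. Thus $x_t\to x$. ∎

**Proof of Theorem 2.** Suppose distinct atoms have non-positive inner products. If $z$ is greedy for $x=\sum_a\alpha_aa$ with $\alpha_a\ge0$, then $h(x)\le\alpha_z$. This gives (D).

Otherwise, choose $a\ne b$ with $s=\langle a,b\rangle>0$ maximal. Every other atom $c$ has $\langle a+b,c\rangle\le2s<1+s$, so $a$ is greedy for $a+b$. Condition (D) would give $b-sa\in K$, contradicting the extremality of $b$. ∎

## B Self-Duality

In Appendices B–D, the set $\mathcal A$ is irredundant, acute and satisfies (D).

By (D), the greedy atoms of a non-zero point of a face $G$ lie in $G$. Hence $\mathcal A\cap G$ inherits all three assumptions, and every result below applies to faces. For $S\subset K$, acuteness shows that

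$$S':=K\cap S^\perp$$

is a face. The residual in (D) lies in $z'$. Iterating, every point of $K$ is a positive combination of orthonormal atoms.

The *rank* of a face is the largest number of orthonormal vectors in it. By acuteness, these vectors can be chosen to be atoms. Let $P_G$ be the orthogonal projection onto $\operatorname{lin}(G)$.

Limits of sets are in the Painlevé–Kuratowski sense. Every sequence of closed sets containing $0$ has a convergent subsequence, along which the distance functions converge pointwise [15, Chapter 4].

**Lemma 6.** *We have $K=K^*$. For each atom $z$, put $E_z=(z')^\perp$. Then $\overline{K+\mathbb Rz}=E_z\oplus z'$, and*

$$\mathcal A^+-tz\longrightarrow E_z\qquad(t\to\infty). \tag{2}$$

Since $\mathcal A^+-tz=t(\mathcal A^+-z)$, statement (2) says that $E_z$ is the tangent space of $\mathcal A^+$ along the ray of $z$. In particular, if $\gamma z\ne0$ is a point of $\mathcal A^+$ nearest to $y$, then $y-\gamma z\perp E_z$.

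*Proof.* We use induction on $d$. The case $d=1$ is trivial. Let $d\ge2$, fix an atom $z$, and put

$$F=z',\qquad C=\overline{K+\mathbb Rz},\qquad N(z)=C^*=K^*\cap z^\perp.$$

Let $T\subset C$ be the limit of $\mathcal A^+-t_nz$ along some sequence $t_n\to\infty$.

*Step 1: deflation in the limit.* If $x\in\operatorname{int}C$, a fixed neighborhood of $x$ lies in $K-tz$ for all large $t$. Since $\mathcal A^+\subset\partial K$, it follows that $T\cap\operatorname{int}C=\emptyset$.

For such $x$, condition (D) gives $x+t_nz=\gamma_nz_n+r_n$ with $r_n\in z_n'$ and $\|r_n\|\le\|x\|$. Then $z_n\to z$. Along a subsequence, $r_n\to r\in F$ and $\gamma_nz_n-t_nz\to\tau\in T$.

Acuteness gives $\langle r_n,\gamma_nz_n-t_nz\rangle\le0$, whereas $\langle r,\tau\rangle\ge0$ because $F\subset C^*$. As $x\notin T$, we obtain

$$x=\tau+r,\qquad\tau\in T,\quad r\in F\setminus\{0\},\quad\tau\perp r. \tag{3}$$

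*Step 2: splitting the tangent cone.* We claim that $\tau\perp F$ in (3). This is clear if $\dim F=1$. If $\dim F\ge2$, we show that all of $T$ is orthogonal to $F$.

Every relative interior point of $F$ is a positive combination of at least two orthonormal atoms. Thus $F$ is spanned by atoms $w\in F$ that are orthogonal to another atom $v\in F$. For such a pair and $s>0$, the points $sw+tz$ lie in the proper face $v'$, and so do their nearest points in $\mathcal A^+$. Applying (2) in $v'$ gives $\operatorname{dist}(sw,T)=s$. Hence

$$0\le\langle w,\tau\rangle\le\frac{\|\tau\|^2}{2s}\qquad(\tau\in T,\ s>0),$$

which proves the claim.

By (3) and continuity, $P_FC\subset F$ and $(I-P_F)C\subset T$. The proper face $F$ is self-dual by induction. Therefore

$$C=C_0\oplus F,\qquad C_0\subset T,\qquad N(z)=N_0(z)\oplus F, \tag{4}$$

where $C_0=C\cap F^\perp$ spans $F^\perp$ and $N_0(z)=C_0^*$.

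Call $z$ *singular* if $N_0(z)\ne\{0\}$. If $z$ is not singular, then $C_0=E_z$. Moreover, every limit $T$ equals $E_z$: use $T\perp F$ if $\dim F\ge2$, and $T\subset\partial C$ if $\dim F=1$. So (2) holds at all non-singular atoms.

*Step 3: no atom is singular.* Otherwise, choose a singular atom $z$ for which $F=z'$ has minimal rank. There is a vector

$$w\in N_0(z)\cap\operatorname{relint}C_0.$$

Indeed, if these sets were disjoint, a non-zero separating vector in $F^\perp$ would lie in $N_0(z)$ and be non-positive on $N_0(z)$. Also $w\ne0$, because $C_0\ne F^\perp$.

Let $\gamma_ta_t$ be a point of $\mathcal A^+$ nearest to $y_t=tz+w\in K^*$. By (4), $\gamma_ta_t-tz\to w$.

Suppose unit vectors $\nu_t\in N(a_t)$ converge to $\nu$ along a sequence $t\to\infty$. For $x\in K+\mathbb Rz$ and large $t$,

$$\langle\nu_t,\,x-(\gamma_ta_t-tz)\rangle=\langle\nu_t,x+tz\rangle\ge0.$$

Thus $\langle\nu,x-w\rangle\ge0$ for all $x\in C$, so $\nu\in N(z)$ and $\nu\perp w$. Since $w\in\operatorname{relint}C_0$, equation (4) gives $\nu\in F$.

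If $a_t$ were singular for arbitrarily large $t$, then (4) and minimality would give $\operatorname{rank}(F)+1$ orthonormal vectors in $N(a_t)$. Their limits would lie in $F$, which is impossible. So $a_t$ is non-singular for large $t$, and (2) gives

$$y_t-\gamma_ta_t\in\operatorname{lin}(a_t').$$

This vector is non-negative on $a_t'$, because $y_t\in K^*$. The face $a_t'$ is self-dual by induction, so the vector belongs to it. Hence $y_t\in K$.

Now $F'$ is a proper face containing the independent vectors $z$ and $y_t$. It is self-dual, and $z$ lies on its relative boundary. It therefore contains a non-zero vector orthogonal to $z$. That vector lies in $F\cap F'=\{0\}$, a contradiction.

*Step 4: self-duality.* We have shown that $N(z)=z'\subset K$ for every atom. Every boundary point of $K^*$ is orthogonal to some atom, so $\partial K^*\subset K$. The cone $K^*$ is pointed and $d\ge2$, so it is the convex hull of its boundary. Thus $K^*\subset K$, and acuteness gives the reverse inclusion. ∎

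By (2), the tangent cone of $\mathcal A$ at $a$ is the subspace $T_a=E_a\cap a^\perp$. Call $a$ *critical for $y$* if $y\perp T_a$.

**Lemma 7.** *Let $G$ be a face.*

*(i) $P_GK=G$ and $G''=G$.*

*(ii) If $z$ is an atom of $G$, then $P_{z'}=P_{G\cap z'}$ on $\operatorname{lin}(G)$.*

*(iii) If tuples of atoms $S_n$ converge to $S$ and $P_{S_n'}\to P$, then the range of $P$ lies in $\operatorname{lin}(S')$.*

*(iv) Let $p,q\in K$ be orthogonal, and let $a$ be critical for $p-q$. If $\langle a,p\rangle>0$, then $a$ lies in every face containing $p$. The same holds for $q$.*

*Proof.* (i) For $x\in K$, the vector $P_Gx$ is non-negative on the self-dual cone $G$, so it belongs to $G$. If $G$ were a proper face of $G''$, self-duality of $G''$ would give a non-zero vector in $G''\cap G'$.

(ii) For $x\in G$ and $v\in G'\subset z'$, we have $\langle P_{z'}x,v\rangle=\langle x,v\rangle=0$. So $P_{z'}x\in G\cap z'$ by (i).

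(iii) For $x\in K$, the limit $Px$ lies in $K\cap S^\perp$, and $K$ spans $V$.

(iv) Moreau's theorem in $a'$ gives $p-q=\lambda a+p_1-q_1$ with orthogonal $p_1,q_1\in a'$. Uniqueness of the Moreau decomposition in $K$ yields $p=\lambda_+a+p_1$ and $q=\lambda_-a+q_1$. ∎

Taking $p$ to be an atom $b$ and $q=0$, we obtain

$$a\text{ is critical for }b\quad\Longrightarrow\quad a=b\ \text{ or }\ a\perp b. \tag{5}$$

## C The Atoms Form a Manifold

A *frame* is a maximal orthonormal family of atoms. By self-duality, a positive combination of orthonormal atoms lies in $\operatorname{int}K$ exactly when these atoms form a frame.

**Lemma 8.** *Every frame has $k=\operatorname{rank}(K)$ elements.*

*Proof.* We use induction on $d$, and may assume $d\ge2$. Let $Y$ be the compact set of atoms belonging to a frame of size $k$. By the induction hypothesis for the faces $z'$, it suffices to show that $Y=\mathcal A$.

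Let $(z,z_2,\dots,z_k)$ be a frame, let $g=z_2+\dots+z_k\in\operatorname{relint}z'$, and let $x\in E_z$. By Lemma 6, $x+g+tz\in K$ for large $t$. Its deflation $\gamma_ta_t+r_t$ satisfies

$$\gamma_ta_t-tz\to x,\qquad r_t\to g.$$

For large $t$, every orthonormal expansion of $r_t\in a_t'$ into atoms has at least $k-1$ terms. Otherwise, a limit would give a frame of $z'$ with fewer than $k-1$ elements. Thus $a_t\in Y$, and every direction in $E_z$ is tangent to $\mathbb R_{\ge0}Y$ at $z$.

Let $b$ be any atom, and let $z$ maximize $\langle b,\cdot\rangle$ over $Y$. The maximum is positive because $Y$ contains a frame. By the preceding paragraph, $z$ is critical for $b$. Now (5) gives $b=z\in Y$. ∎

A face of rank one is a ray. We call a face of rank two a *line*. A line is strictly convex, since an expansion of a relative boundary point cannot use a full frame. For orthogonal atoms $a,b$, the smallest face containing them is the line $a\vee b:=\{a,b\}''$.

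Given a frame $z_1,\dots,z_k$, put

$$G_{ij}=z_i\vee z_j=\{z_l:l\ne i,j\}',\qquad V_{ij}=\operatorname{lin}(G_{ij})\cap\{z_i,z_j\}^\perp.$$

Lemma 7(ii) gives $V_{ij}\perp z_i'$. Hence $V_{ij}\subset T_{z_i}$, and the spaces $V_{ij}$, $i<j$, are mutually orthogonal.

**Lemma 9.** *The set $\mathcal A$ is a compact $C^1$ submanifold of $V$, possibly with components of different dimensions. For every frame,*

$$V=\bigoplus_i\mathbb Rz_i\ \oplus\ \bigoplus_{i<j}V_{ij},\qquad T_{z_1}=\bigoplus_{j\ge2}V_{1j}. \tag{6}$$

*Proof.* By Lemma 7(iii), the integer-valued function $a\mapsto\dim a'$ is upper semicontinuous. It is therefore locally constant on a dense open subset $\mathcal A^\circ$ of $\mathcal A$, which we take to be maximal. On $\mathcal A^\circ$, the same lemma shows that $P_{a'}$ and $T_a$ vary continuously.

*Step 1: $\mathcal A^\circ$ is a $C^1$ manifold.* Let $z\in\mathcal A^\circ$. Suppose distinct atoms $a_n,b_n$ tend to $z$ and $(b_n-a_n)/\|b_n-a_n\|\to v$. Since

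$$P_{a_n'}(b_n-a_n)\in K,\qquad P_{b_n'}(a_n-b_n)\in K,$$

we have $\pm P_{z'}v\in K$, so $P_{z'}v=0$. Also $v\perp z$, and hence $v\in T_z$.

Let $\pi$ be the orthogonal projection onto $T_z$. On a small closed neighborhood of $z$ in $\mathcal A$, we therefore have $\|\pi a-\pi b\|\ge\frac12\|a-b\|$. By continuity, we may also assume $\pi T_a=T_z$ there.

For small $v\in T_z$, the minimum of $\|\pi a-v\|$ over this neighborhood is attained in its interior. First-order optimality gives $\pi a=v$. So $\mathcal A$ is locally a Lipschitz graph over an open subset of $T_z$. Its tangent spaces vary continuously, so the graph is $C^1$.

If $k\le2$, then $\dim a'=k-1$ for every atom, and the lemma follows. Let $k\ge3$, and assume by induction that the lemma holds for proper faces.

*Step 2: (6) holds when $z_1\in\mathcal A^\circ$.* Consider the non-negative functions

$$\alpha(a)=\langle z_2,a\rangle,\qquad\beta(a)=\langle z_3+\dots+z_k,a\rangle$$

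on $\mathcal A$. By induction, the zero sets $\{\beta=0\}=\mathcal A\cap G_{12}$ and $\{\alpha=0\}=\mathcal A\cap z_2'$ are $C^1$ submanifolds. They meet only at $z_1$. Their tangent spaces there are the orthogonal spaces $V_{12}$ and $\bigoplus_{j\ge3}V_{1j}$.

The differentials $d\alpha,d\beta$ are independent wherever $\alpha$, $\beta$ and $\langle z_1,\cdot\rangle$ are all positive. Indeed, suppose such an atom $a$ is critical for $sz_2+t(z_3+\dots+z_k)\ne0$. The Moreau parts $p,q$ of this vector lie in $z_1'$, and

$$\langle a,p+q\rangle=|s|\alpha(a)+|t|\beta(a)>0.$$

Lemma 7(iv) gives $a\in z_1'$, a contradiction.

Suppose the two tangent spaces do not span $T_{z_1}$. By the inverse function theorem, there are $C^1$ coordinates $(\xi_1,\xi_2,\xi_3)$ on $\mathcal A$, centered at $z_1$, in which

$$\{\beta=0\}=\{\xi_2=0,\ \xi_3=0\},\qquad\{\alpha=0\}=\{\xi_1=0,\ \xi_3=0\},$$

and the block $\xi_3$ has positive dimension. Let $U$ be a small closed coordinate ball around $z_1$ on which $\langle z_1,\cdot\rangle>0$. Fix $0<c<\min_{\partial U}(\alpha+\beta)$.

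Choose a sphere $\Sigma$ around the origin in $\{\xi_2=0\}$, small enough that $\alpha+\beta\le c$ on it. Then $c'=\min_\Sigma\alpha>0$. The compact set

$$Z=U\cap\{\alpha\ge c',\ \alpha+\beta\le c\}$$

contains $\Sigma$ and lies in the interior of $U$. On $Z$ we have $(\xi_1,\xi_3)\ne0$. Thus $\beta\ge\eta$ on $Z\cap\{\xi_1=0\}$ for some $\eta>0$.

By independence of the differentials and a partition of unity, there is a smooth vector field $X$, compactly supported in the interior of $U$, such that

$$d\alpha(X)\ge0,\qquad d(\alpha+\beta)(X)\le0,$$

with the first inequality strict on $Z\cap\{\beta\ge\eta\}$. Its forward flow preserves $Z$. Along it, $\beta$ is non-increasing, and decreases at a rate bounded away from zero while $\beta\ge\eta$. After a finite time, the flow therefore carries $\Sigma$ into $\{\xi_1\ne0\}$.

Compose this deformation with the radial projection of $(\xi_1,\xi_3)$ onto $\Sigma$. We obtain a homotopy from the identity of a sphere to a map that is not surjective. This is impossible.

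This proves the second identity in (6). The first follows from $V=\mathbb Rz_1\oplus T_{z_1}\oplus\operatorname{lin}(z_1')$ and induction.

*Step 3: $\mathcal A^\circ=\mathcal A$.* Let $a_n\in\mathcal A^\circ$ tend to an atom $z$. Complete each $a_n$ to a frame. Along a subsequence, these frames converge to a frame beginning with $z$, by Lemma 8. We may also assume that their spaces $V_{ij}^{(n)}$ converge.

By Lemma 7(iii), the limits are contained in the spaces $V_{ij}$ of the limiting frame. By Step 2, their dimensions already sum to $d-k$, so they equal these spaces. Applying (6) in the proper faces $a_n'$ and $z'$ gives $\dim a_n'=\dim z'$ for large $n$ along the subsequence.

The sequence was arbitrary. Hence $z$ has an open neighborhood $W$ such that $\dim a'=\dim z'$ on $W\cap\mathcal A^\circ$. Apply the same statement at each point of $W$. By density, $\dim a'$ is constant on all of $W$, so $z\in\mathcal A^\circ$. ∎

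## D Lines

In this appendix, assume in addition that $\mathcal A$ is connected and $k\ge3$.

**Lemma 10.** *Every line has dimension at least three. For every face $H$ and atom $a$, we have $P_Ha\in\mathcal A^+$. Any two atoms lie in a common line.*

*Proof.* Let $G=z_1\vee z_2$ be a line. The set $S=\mathcal A\cap G$ is a closed manifold of dimension $m=\dim G-2$. Let $B$ be the component of $\mathcal A\cap z_2'$ containing $z_1$. By (6), $B$ has codimension $m$ in $\mathcal A$ and meets $S$ transversally in the single point $z_1$.

If $m=0$, connectedness gives $B=\mathcal A$, although $z_2\notin B$. So $m\ge1$. The mod 2 intersection number of $S$ and $B$ is one. Hence the inclusion $S\to\mathcal A$ is not homotopic to a constant map.

We claim that every atom $a$ is orthogonal to some atom of $G$. Otherwise, $\langle a,\cdot\rangle\ge c>0$ on $S$. By (5), the only critical point of this function with a positive value is its maximizer $a$. Give $\mathcal A$ a compatible smooth structure. The flow of a smooth gradient-like vector field then moves $S$ into an arbitrarily small coordinate ball around $a$, where it can be contracted. This contradiction proves the claim.

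Suppose an orthonormal expansion of $P_Ha$ contains two atoms $e_1,e_2$, with coefficients $\gamma_1,\gamma_2>0$. Every atom $b$ of the line $e_1\vee e_2\subset H$ would satisfy

$$\langle a,b\rangle=\langle P_Ha,b\rangle\ge\gamma_1\langle e_1,b\rangle+\gamma_2\langle e_2,b\rangle>0,$$

contrary to the claim. Thus $P_Ha\in\mathcal A^+$.

Finally, given atoms $z,a$, write $P_{z'}a=\lambda b$ with $\lambda\ge0$ and $b$ an atom of $z'$. Then $a\perp\{z,b\}'$, so $a\in z\vee b$. ∎

**Lemma 11.** *Every line is circular: if $G=z_1\vee z_2$, then*

$$G=\{x\in\operatorname{lin}(G):\ \|x\|\le\langle x,z_1+z_2\rangle\}.$$

*In particular, $u_G=z_1+z_2$ is independent of the frame of $G$, and $\langle u_G,a\rangle=1$ for all atoms of $G$.*

*Proof.* Choose an atom $z_3\perp G$, and work inside the rank-three face $\{z_1,z_2,z_3\}''$. Write $T=T_{z_1}$. By Lemma 9, near $z_1$ the set $\mathcal A^+\cap\{\langle z_1,\cdot\rangle=1\}$ is a graph

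$$\{z_1+v+\Phi(v)\},\qquad v\in T\text{ small},\quad\Phi(v)\in\operatorname{lin}(z_1').$$

For an atom $b\in z_1'$, let $V_b=\operatorname{lin}(z_1\vee b)\cap\{z_1,b\}^\perp\subset T$, and let $\pi_b:T\to V_b$ be the orthogonal projection. Define

$$\varphi_b(v)=\min\{t:\ z_1+v+tb\in z_1\vee b\}\qquad(v\in V_b).$$

This convex function is finite, by Lemma 6 applied at $b$ in the line $z_1\vee b$. It vanishes at $0$ and is positive elsewhere. Its graph is the relative boundary of the line in the slice $\langle z_1,\cdot\rangle=1$.

Projecting $z_1+v+\Phi(v)$ onto the span of this line gives $z_1+\pi_bv+\langle\Phi(v),b\rangle b$. By Lemma 10, this is a boundary point. Therefore

$$\langle\Phi(v),b\rangle=\varphi_b(\pi_bv)\qquad(v\in T\text{ small}). \tag{7}$$

If $b\ne z_2$, then $V_b\cap V_{z_2}=\{0\}$. Indeed, a small non-zero $v$ in the intersection would give $\varphi_b(v)b=\Phi(v)=\varphi_{z_2}(v)z_2$. Consequently, $\pi_{z_2}$ maps $\ker\pi_b$ onto $V_{z_2}$.

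The line $z_2\vee z_3$ has dimension at least three. Another chord through its interior point $z_2+z_3$ gives $z_2+z_3=\lambda b+\mu c$ with atoms $b,c\ne z_2$. By (7),

$$\varphi_{z_2}(\pi_{z_2}v)=\lambda\varphi_b(\pi_bv)+\mu\varphi_c(\pi_cv)-\varphi_{z_3}(\pi_{z_3}v).$$

Take finite differences along small vectors in $\ker\pi_b$, $\ker\pi_c$ and $\ker\pi_{z_3}$. The right side vanishes. Each kernel projects onto $V_{z_2}$, so all small third differences of $\varphi_{z_2}$ vanish near $0$. A continuous function with this property is locally a polynomial of degree at most two, as mollification shows. Thus $\varphi_{z_2}(v)=\langle Qv,v\rangle$ near $0$, with $Q$ positive definite.

This argument applies at every atom of $G$. Hence the relative boundary of $G$ is real-analytic away from the origin. So $\varphi_{z_2}$ is analytic, and equals $\langle Qv,v\rangle$ everywhere. It follows that

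$$G=\{sz_1+tz_2+v:\ s,t\ge0,\ st\ge\langle Qv,v\rangle\}.$$

The dual cone has the same form with $Q^{-1}/4$ in place of $Q$. Self-duality gives $Q=I/2$, which is the stated formula. ∎

## E Proof of Theorem 3

**(a) implies (c).** By Lemma 1, the results of Appendices B and C apply. The components of $\mathcal A$ are mutually orthogonal: maximize $\langle b,\cdot\rangle$ over a component not containing $b$, and use (5). Thus $K$ is the orthogonal sum of the cones they generate, and we may assume that $\mathcal A$ is connected.

If $k\le2$, then $K$ is a ray or a strictly convex self-dual cone. Let $k\ge3$. Since $K$ is self-dual, it remains to prove that its automorphisms act transitively on its interior.

For an atom $z$, define the self-adjoint positive semidefinite operator

$$L_zx=\tfrac12\big(x+\langle z,x\rangle z-P_{z'}x\big).$$

Let $a$ be an atom, let $G$ be a line containing $a$ and $z$, and put $s=\langle a,z\rangle$. Lemmas 7(ii) and 11 give $P_{z'}a=(1-s)(u_G-z)$. Therefore

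$$L_za=\tfrac12\big(a+z-(1-s)u_G\big)=L_az. \tag{8}$$

For orthogonal atoms $a,b$ we have $L_ab=0$, so

$$\langle L_za,b\rangle=\langle L_az,b\rangle=\langle z,L_ab\rangle=0.$$

Expanding into atoms, we get $\langle L_zx,w\rangle=0$ for all orthogonal $x,w\in K$.

We now use the following theorem [16] for a closed, pointed, full-dimensional cone. If $\langle Lx,w\rangle\ge0$ for all orthogonal $x\in K$ and $w\in K^*$, then $e^{tL}K\subset K$ for $t\ge0$. Applied to $\pm L_z$, it shows that each $L_z$ belongs to the Lie algebra of $\operatorname{Aut}(K)$.

Let $x\in\operatorname{int}K$, and write $x=\sum_i\gamma_iz_i$ with a frame and $\gamma_i>0$. By (6), $\sum_iL_{z_i}=I$. Hence $M=\sum_i\gamma_iL_{z_i}$ is positive definite. By (8), $L_zx=Mz$ for every atom $z$, and these vectors span $V$.

The orbit of $x$ is therefore open. All orbits in the connected set $\operatorname{int}K$ are open, so there is only one. Thus $K$ is symmetric.

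**(c) implies (b).** By acuteness, the step sizes $\gamma_t$ are non-increasing. The first $t$ steps lower the squared error by $\sum_{i<t}\gamma_i^2$. We first consider one irreducible summand.

Let $K$ be strictly convex and self-dual, with $d\ge2$. Then $\mathcal A^+=\partial K$. For $x\in K$, the difference between $x$ and a nearest boundary point is an inner normal, and so lies in $K^*=K$. Thus (D) holds. The rank is two, so the algorithm reaches the optimum within two steps. Its first step is optimal by definition, which proves (b).

Let $K$ be irreducible and symmetric. We use the following standard facts [2, 8]. After normalization, $K$ is the cone of squares of a simple Euclidean Jordan algebra with the trace inner product, and the atoms are its primitive idempotents. Every element is $\sum_i\lambda_ic_i$, with orthonormal atoms satisfying $\sum_i\langle c_i,a\rangle=1$ for each atom $a$. A non-negative combination of $t$ atoms has at most $t$ non-zero eigenvalues. Finally, the ordered eigenvalues satisfy

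$$\|y-x\|\ge\|\lambda(y)-\lambda(x)\|.$$

An idempotent belonging to the largest eigenvalue is greedy, so (D) holds by Lemma 1. Each run therefore produces an orthonormal expansion of $\Pi_K(y)$. Its non-zero step sizes are the positive eigenvalues of $y$. The displayed inequality shows that no combination of $t$ atoms with non-negative weights does better than $x_t$.

For an orthogonal sum, Algorithm 1 merges the non-increasing sequences of step sizes of the summands. After $t$ steps it has collected the $t$ largest gains $\gamma^2$. No other allocation of $t$ atoms among the summands does better.

**(b) implies (a).** By Carathéodory's theorem, $\Pi_K(y)$ is a non-negative combination of at most $d$ atoms. Hence $x_t=\Pi_K(y)$ for $t\ge d$. ∎

## F Proofs of the Corollaries

**Proof of Corollary 4.** Let $\mathcal A$ be exact. Two atoms $a,b$ with the same support satisfy $a'=b'$, so $a=b$ by Lemma 7(i). Thus $\mathcal A$ is finite. Theorem 2 now shows that its atoms are orthogonal, that is, have disjoint supports. The converse also follows from Theorem 2. ∎

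**Proof of Corollary 5.** Let $K=\operatorname{cone}(\mathcal A)$. If $x=\sum_i\lambda_iz_i\in K^*$, then every $\lambda_i\ge0$. So $K=K^*$, and $K$ is closed.

For $x\in K$ we have $\|x\|\le\sum_i\lambda_i=\langle u,x\rangle$, with equality exactly on $\mathcal A^+$. Hence $\mathcal A$ is compact. It lies on a sphere in the hyperplane $\langle u,\cdot\rangle=1$, so it is irredundant.

For each atom $a$, the numbers $\langle z_i,a\rangle$ are non-negative and sum to one. Thus an atom $z_i$ with largest $\lambda_i$ is greedy for $x$, and $x-\lambda_iz_i\in K$. By Lemma 1, $\mathcal A$ is exact, and Theorem 3 applies.

In a strictly convex summand, all unit boundary vectors satisfy $\langle u,a\rangle=1$. That summand is therefore a Lorentz cone. So every summand is symmetric, and so is $K$. ∎
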